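# How Small Can the k-Variance Be? Dimension-Free Lower Bounds with Nuclear Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuang et al. bound the generalization error of a classifier by the $k$-variance of its features, and show that low dimension or tight clusters make this quantity small. We ask how much more any other structure could achieve. We prove a lower bound that determines the $k$-variance of every distribution, in every dimension, up to a factor $O((\log\log k)^{7/2})$. The formula involves no sampling. It is governed by the largest nuclear norm that a Lipschitz map can give the features. Standard chaining and random projection arguments lose a power of $\log k$. As an application, we examine whether the $k$-variance reliably reacts to label corruption. Random labels can *decrease* it by a factor approaching $\sqrt2$, but never by more than $O((\log\log k)^{7/2})$, whatever the dimension and the number of classes.

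## 1 Introduction

Chuang et al. [6] bound the test error of a classifier on top of a fixed encoder by its margin loss, a confidence term, and

$$\mathbb E_{c}\Big[\frac{\mathrm{Lip}(\rho_f(\cdot,c))}{\gamma}\,\mathrm{Var}_{m_c}(\mu_c)\Big].$$

Here $\mu_c$ is the feature distribution of class $c$, $m_c$ is its sample size, $\rho_f$ is the margin function, and $\gamma$ is the margin threshold. The $k$-variance $\mathrm{Var}_k$ [13] is the expected cost of matching two independent samples of size $k$. They draw two lessons from this bound. Concentrated features help, because low-dimensional and clusterable measures have small $k$-variance. Also, in their experiments, normalizing margins by the $k$-variance separates clean labels from random ones.

Both lessons call for lower bounds. The first gives only sufficient conditions, so some other structure might make the $k$-variance much smaller. The second suggests a law of total variance: mixing the classes should not reduce their average $k$-variance. Such a law needs a lower bound for an arbitrary mixture.

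The difficulty is that transport at different scales can cancel. On a tree, the costs of the scales add. In the plane, their squares add [1]. In high dimension, one short edge might serve many scales at once, and stronger cancellation is conceivable. We show that a Hilbert-space relaxation already accounts for almost all possible cancellation.

Our contributions are the following:

- We determine the $k$-variance of every feature distribution up to a factor $O((\log\log k)^{7/2})$, with no assumption on dimension or regularity;
- We prove the underlying rounding theorem, from Hilbert-valued to real-valued Lipschitz functions, in every metric space;
- We construct features whose $k$-variance drops under random labels, and we bound how far it can drop.

## 2 Related Work

**Rates for Empirical Measures.** Upper bounds on empirical Wasserstein distances usually sum a contribution from each scale [4, 8, 9, 15], and the rates in [6] come from this literature. General lower bounds usually keep a single scale [8, 15]. The two can differ by a factor $\log k$, as they do on the unit square. Ajtai, Komlós and Tusnády [1] found the correct order there, and exact planar asymptotics are now available [2]. These arguments use the geometry of the plane. Talagrand's theory [14] characterizes Gaussian suprema up to constants through chaining on the function class, but does not directly give a formula that is concave in the measure.

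**Rounding and Harmonic Functions.** A Gaussian projection of a Hilbert-valued 1-Lipschitz map on $k$ points is typically $O(\sqrt{\log k})$-Lipschitz, as in Johnson and Lindenstrauss [10]. This yields our rounding theorem with a factor $\sqrt{\log k}$, the best general bound we know from earlier methods. Our improvement borrows the stopped multiscale test function of [1]. It also adapts the principle that Poincaré and reverse Poincaré inequalities leave room for few harmonic functions [5, 7, 11]. Those works assume control of volume growth, whereas we obtain the Poincaré inequality from an optimization problem. We further use Maz'ya's truncation method [12], an iteration in the spirit of Widman's hole filling [16], and the Rademacher–Menshov decomposition into dyadic blocks.

## 3 Optimal Transport and k-Variance

Distributions are on $\mathbb R^d$ and have a finite first moment. Throughout, $k\ge3$, and the constants $c,C>0$ are universal. We write $\mathcal W_1$ for the 1-Wasserstein distance and $\mu_S$ for the empirical measure of a sample $S$. Following [6],

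$$\mathrm{Var}_k(\mu)=\mathbb E_{S,\tilde S\sim\mu^k}\,\mathcal W_1(\mu_S,\mu_{\tilde S}).$$

We need three elementary facts.

**Lemma 1.** *(a) $|\mathrm{Var}_k(\mu)-\mathrm{Var}_k(\nu)|\le2\mathcal W_1(\mu,\nu)$. (b) $\mathbb E\,\mathcal W_1(\mu,\mu_S)\le\mathrm{Var}_k(\mu)$. (c) For independent $X,Y\sim\mu$, $\mathbb E|X-Y|\le\sqrt{3k}\,\mathrm{Var}_k(\mu)$.*

Let $\|M\|_*$ denote the nuclear norm of a matrix, the sum of its singular values.

**Definition 2 (Nuclear $k$-variance).** For a finitely supported distribution $\nu$, let

$$\Lambda(\nu)=\sup_\Phi\ \mathrm{tr}\big(\mathrm{Cov}_\nu(\Phi)^{1/2}\big),$$

where $\Phi$ ranges over 1-Lipschitz maps from $\mathbb R^d$ to Euclidean spaces of any dimension. Define

$$\mathrm{Nuc}_k(\mu)=\inf_{\nu}\Big\{\mathcal W_1(\mu,\nu)+\frac{\Lambda(\nu)}{\sqrt k}\Big\}.$$

The first term pays for quantizing the features. The second measures how many directions the quantized features can be spread over without stretching any distance. Computing $\Lambda(\nu)$ is a semidefinite program in the Gram matrix of $\Phi$.

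This definition contains the usual upper bounds. Suppose the support of $\mu$ has diameter at most 1 and covering numbers $\mathcal N(r)$. Along a chain of nets, the $l$-th increment of $\Phi$ takes at most $\mathcal N(2^{-l})$ values, each of norm $O(2^{-l})$. Hence, for every $L$,

$$\mathrm{Nuc}_k(\mu)\le C\,2^{-L}+Ck^{-1/2}\sum_{l=0}^L2^{-l}\sqrt{\mathcal N(2^{-l})}.$$

This is the chaining bound behind the low-dimensional rate in [6]. Their rate for clusterable measures follows by placing $\nu$ on the cluster centers.

## 4 Lower Bounds with Nuclear Norms

Our main result says that no property of the features can push the $k$-variance much below $\mathrm{Nuc}_k$.

**Theorem 3.** *For every dimension $d$ and every distribution $\mu$ on $\mathbb R^d$,*

$$\frac{c}{(\log\log k)^{7/2}}\,\mathrm{Nuc}_k(\mu)\ \le\ \mathrm{Var}_k(\mu)\ \le\ 2\,\mathrm{Nuc}_k(\mu).$$

The lower bound rests on the following statement, which needs no Euclidean structure on the points.

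**Theorem 4 (Rounding).** *Let $y_1,\dots,y_k$ be points of a metric space, and let $o$ be one of them. Let $\mathcal X$ be the set of distinct points, with multiplicities $w_x$. For independent uniform signs $\epsilon_x$, put*

$$\xi(f)=\sum_{x\in\mathcal X}\epsilon_x\sqrt{w_x}\,f(x),\qquad R=\mathbb E\max_{\mathrm{Lip}(f)\le1,\ f(o)=0}\xi(f).$$

*Let $\Phi$ be a 1-Lipschitz map from $\mathcal X$ to a Euclidean space with $\Phi(o)=0$. Then the matrix $M$ with rows $\Phi(y_i)$ satisfies*

$$\|M\|_*\le C(\log\log k)^{7/2}R.$$

We outline the argument here; Appendix A has the full proof. The optimal flows, averaged over the signs, define an electrical network. A large nuclear norm produces many low-energy bump functions on this network, at $O(\log k)$ different heights. We would like to add the bumps with signs that agree with $\xi$. The danger is that the flow, which also knows the signs, uses just those edges on which all the slopes line up.

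We prevent this by choosing bumps that cannot be improved by splitting. Such a bump is harmonic away from its top and its boundary, and it satisfies a Poincaré inequality. Together, these properties force the slope of any coarser harmonic function to correlate with the slope of the bump. After passing through $O(\log\log k)$ nested bumps, all coarser slopes are therefore nearly linear combinations of a few recent ones. The flow then has few directions to choose from, even in a space of very high dimension.

Choosing the identity map gives a bound that can be read off a feature matrix.

**Corollary 5.** *Let $\mathbf X$ be the $k\times d$ matrix of a sample from $\mu$, centered at the sample mean. Then*

$$\mathrm{Var}_k(\mu)\ge\frac{c\ \mathbb E\|\mathbf X\|_*}{k\,(\log\log k)^{7/2}}.$$

## 5 Analysis: Label Corruption

Fix the encoder, as in the bound of [6], and consider balanced classes. Random labels replace each class distribution by the mixture of all classes. This cannot reduce the average ordinary variance. It can reduce the average $k$-variance.

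**Proposition 6 (Random labels can help).** *For every $\eta>0$ there are $k$ and two distributions $\mu_1,\mu_2$ on a Euclidean unit sphere with*

$$\mathrm{Var}_k(\mu_1)=\mathrm{Var}_k(\mu_2)\ \ge\ (\sqrt2-\eta)\,\mathrm{Var}_k\big(\tfrac12\mu_1+\tfrac12\mu_2\big).$$

The example is the parity labeling of an embedded hypercube. Theorem 3 limits every example of this kind.

**Theorem 7 (Law of total $k$-variance).** *The functional $\mathrm{Nuc}_k$ is concave. Consequently, for any finite number of distributions $\mu_c$ and any probabilities $p_c$,*

$$\sum_cp_c\,\mathrm{Var}_k(\mu_c)\ \le\ C(\log\log k)^{7/2}\ \mathrm{Var}_k\Big(\sum_cp_c\mu_c\Big).$$

Applying this to each corrupted class gives the same guarantee for every doubly stochastic label noise. In particular, it covers every level of partial uniform corruption.

**Example: The Choice of Exponent.** The original $k$-variance [13] uses $\mathcal W_2^2$, while [6] uses $\mathcal W_1$. This choice matters. Let $\mu_1$ be uniform on $[0,1]\cup[2,3]$ and $\mu_2$ on $[1,2]\cup[3,4]$. Within each class, mass of order $k^{-1/2}$ must cross a gap of length one, so $\mathbb E\mathcal W_p^p\ge ck^{-1/2}$. The mixture is uniform on an interval, where $\mathbb E\mathcal W_p^p=O_p(k^{-p/2})$ [3]. For every $p>1$, the analogue of Theorem 7 thus fails by a power of $k$.

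## 6 Conclusion

Up to a power of $\log\log k$, the $k$-variance equals a quantization error plus a nuclear norm. This limits how far the rates of [6] can be improved for any feature distribution, and how strongly the $k$-variance can favor corrupted labels. We do not know whether the doubly logarithmic factor is needed. Natural next steps are (1) deciding whether Theorems 3 and 7 hold with a universal constant, and (2) testing nuclear norms as margin normalizers on trained networks.

## References

[1] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.

[2] V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

[3] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 2019.

[4] E. Boissard, T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.*, 2014.

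[5] J. Cheeger. Differentiability of Lipschitz functions on metric measure spaces. *GAFA*, 1999.

[6] C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, S. Jegelka. Measuring generalization with optimal transport. *NeurIPS*, 2021.

[7] T. Colding, W. Minicozzi. Harmonic functions on manifolds. *Annals of Mathematics*, 1997.

[8] R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.

[9] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

[10] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[11] B. Kleiner. A new proof of Gromov's theorem on groups of polynomial growth. *J. Amer. Math. Soc.*, 2010.

[12] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[13] J. Solomon, K. Greenewald, H. Nagaraja. $k$-Variance: a clustered notion of variance. arXiv:2012.06958, 2020.

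[14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[15] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.

[16] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 1971.

# Appendix

We repeatedly use the consequence $\mathbb E|Z|\ge(\mathbb E|Z|^2)^{3/2}(\mathbb E|Z|^4)^{-1/2}$ of Hölder's inequality. A Rademacher sum with Euclidean coefficients has $\mathbb E|Z|^4\le3(\mathbb E|Z|^2)^2$, and so $\mathbb E|Z|\ge(\mathbb E|Z|^2/3)^{1/2}$.

## A Proof of the Rounding Theorem

Assume $M\neq0$. Rescale the metric and $\Phi$ so that $\|M\|_*=1$. Put $J=\lceil C_0\log k\rceil$, where $C_0$ is large enough that $k5^{-J}\le J^{-2}$ and that $J$ exceeds the universal thresholds needed below. We must show

$$R\ge c(\log J)^{-7/2}.$$

Sets of points are counted with multiplicity: $|A|=\sum_{x\in A}w_x$.

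### A.1 The Network

Join every two points of $\mathcal X$ by an oriented segment $e$, whose length $\ell_e$ is their distance. Call the resulting metric graph $\Gamma$. Let $H^1$ be the space of continuous functions on $\Gamma$ that are absolutely continuous on each edge, with square-integrable derivative.

By Kantorovich–Rubinstein duality, each choice of signs gives a flow $(j_e)$ such that

$$\xi(f)=\sum_ej_e\int_ef'\,ds\quad\text{whenever }f(o)=0,\qquad\text{and}\qquad\sum_e\ell_e\,\mathbb E|j_e|=R.$$

Fix a probability measure on $\Gamma$ that has positive constant density on each edge and gives $e$ mass at least $\ell_e\mathbb E|j_e|/(2R)$. From now on, integrals over $\Gamma$ use this measure. Write $\mathcal E(f,g)=\int f'g'$ and $\mathcal E(f)=\int|f'|^2$, the latter also for vector-valued $f$.

Suppose $f\in H^1$ depends on the signs, $f(o)=0$, and $|f'|\le H$ almost everywhere for a *deterministic* function $H$. Then

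$$\mathbb E\,\xi(f)\le2R\int H\le2R\Big(\int H^2\Big)^{1/2}.\tag{1}$$

Extend $\Phi$ linearly along the edges, so that $\mathcal E(\Phi)\le1$.

### A.2 Optimal Bumps

A *bump of height $h$* is a function $\psi\in H^1$ with $0\le\psi\le h$ and $\psi(o)=0$, whose *core* $A=\{x\in\mathcal X:\psi(x)=h\}$ is nonempty. Its *support* is the open set $Q=\{\psi>0\}$. A *family* is a possibly empty set of bumps of the same height with disjoint supports. Its *value* at price $\tau>0$ is

$$\sum_\psi\big(h\sqrt{|A|}-\tau\mathcal E(\psi)\big).$$

Let $V(h,\tau)\ge0$ be the maximal value.

The maximum is attained, also if the bumps must vanish on a given closed set. Indeed, a family has at most $k$ members, and a maximizing sequence has bounded energy. A subsequence has fixed cores and converges both uniformly and weakly in $H^1$. Its limit is a family whose value is at least the limit of the values.

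**Lemma 8.** *Let $\psi$ belong to a family that is optimal among those vanishing on a given closed set. Then:*

1. *$Q$ is connected, and $\tau\mathcal E(\psi)\le h\sqrt{|A|}$.*
2. *$\mathcal E(\psi,u)=0$ for every $u\in H^1$ that vanishes outside $Q\setminus A$.*
3. *For a universal $C_P\ge1$, every $v\in H^1$ admits a constant $\bar v$ with*
$$\int(v-\bar v)^2\,\psi'^2\le C_P\int\psi^2\,v'^2.$$

*Proof.* (1) Deleting a component of $Q$ without core points increases the value. So does separating two components that both have core points, or deleting a bump of negative value.

(2) Let $u$ vanish outside $Q$, with $u\ge0$ on $A$. For $t>0$, clip $\psi+tu$ to $[0,h]$. The result is admissible, its core contains $A$, and clipping does not increase energy. Hence $\mathcal E(\psi,u)\ge0$. If $u$ vanishes on $A$, applying this to $\pm u$ gives the claim.

(3) The preceding argument gives a nonnegative measure $\lambda$ on $A$ such that $\mathcal E(\psi,u)=\lambda(u)$ for all $u$ vanishing outside $Q$. For $\eta\in H^1$ it follows that

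$$\mathcal E(\psi\eta)=\mathcal E(\psi,\psi\eta^2)+\int\psi^2\eta'^2=h\,\lambda(\eta^2)+\int\psi^2\eta'^2.\tag{2}$$

Subtract from $v$ a median of its values on $A$. For $s>0$, put

$$N_s=|A\cap\{v>s\}|\le|A|/2,\qquad \lambda_s=\lambda(\{v>s\}),\qquad d_s=\frac{16}{s^2}\int_{\{s<v<3s/2\}}\psi^2v'^2.$$

Since $N_s\le|A|/2$, we have $\sqrt{|A|}-\sqrt{|A|-N_s}\le(\sqrt2-1)\sqrt{N_s}$.

Let $\eta_1$ fall linearly from 1 to 0 as $v$ goes from $s$ to $5s/4$. Let $\eta_2$ rise linearly from 0 to 1 as $v$ goes from $5s/4$ to $3s/2$. Both are constant beyond these ranges. We compare $\psi$ first with the pair $\psi\eta_1,\psi\eta_2$, and then with $\psi\eta_1$ alone. Optimality and (2) give

$$h\sqrt{N_{3s/2}}\le\tau d_s+(\sqrt2-1)h\sqrt{N_s},\qquad \tau h\lambda_{3s/2}\le\tau d_s+(\sqrt2-1)h\sqrt{N_s}.$$

Integrate both inequalities against $s\,ds$. Put

$$I=h\int_0^\infty\sqrt{N_s}\,s\,ds<\infty,\qquad D=\int_0^\infty d_s\,s\,ds=16\log\tfrac32\int_{\{v>0\}}\psi^2v'^2.$$

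The first inequality becomes $\frac49I\le\tau D+(\sqrt2-1)I$. As $\frac49>\sqrt2-1$, we get $I\le C\tau D$. The second then gives $h\lambda(v_+^2)\le CD$.

The same argument applies to $-v$. By (2), $\mathcal E(\psi v)\le C\int\psi^2v'^2$. The identity $v\psi'=(\psi v)'-\psi v'$ finishes the proof. ∎

### A.3 A Large Nuclear Norm Gives Valuable Bumps

Put $r_a=5^{a-J}$ for $0\le a\le J$.

**Lemma 9.** *For every $\tau>0$, $\ \tau+\sum_{a<J}V(r_a,\tau)\ge c/\log J$.*

*Proof.* Let $\Theta$ be a vector-valued $H^1$ map with $\Theta(o)=0$. An *$r$-clustering* for $\Theta$ is a partition of $\mathcal X$ into cells, each with a center within distance $r$ of the $\Theta$-image of all its points. The *root cell*, which contains $o$, must have center $0$. The *cost* is $r\sum\sqrt{|G|}$, summed over the other cells $G$. The *center matrix* has as its $i$-th row the center of the cell of $y_i$.

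*Merging.* We claim that an $r$-clustering of cost $K$ can be coarsened to a $5r$-clustering of cost at most

$$K/2+13\big(V(r,\tau)+\tau\mathcal E(\Theta)\big).\tag{3}$$

First let the root cell absorb every cell whose center is within $4r$ of $0$. Then repeatedly let a largest remaining cell, called a leader, absorb all remaining cells whose centers are within $4r$ of its center $z$.

The functions $\min\{r,(2r-|\Theta-z|)_+\}$, one per leader, form a family of total energy at most $\mathcal E(\Theta)$. Hence

$$K':=r\sum_{\text{leaders}}\sqrt{|G|}\le V(r,\tau)+\tau\mathcal E(\Theta).$$

A group of cells of sizes $n_1\ge n_2\ge\cdots$ satisfies $\sum n_i\le\sqrt{n_1}\sum\sqrt{n_i}$. By Cauchy–Schwarz, the new cost is at most $5\sqrt{KK'}\le K/2+13K'$. This proves (3).

*Comparing.* We claim that two $r$-clusterings with costs $K_1,K_2$ and center matrices $Z_1,Z_2$ satisfy

$$\|Z_1-Z_2\|_*\le4(K_1+K_2).\tag{4}$$

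Let $b_l$ be the sum of $\sqrt{|G|}$ over the non-root cells of either clustering with $4^l\le|G|<4^{l+1}$. Treat root cells as infinitely large. Rows in both root cells vanish. Group the other rows by the size class $l$ of the smaller of their two cells.

Group $l$ has at most $2^{l+1}b_l$ rows, each of norm at most $2r$. Its rank is at most $\sum_{l'\ge l}2^{-l'}b_{l'}$. Its nuclear norm is therefore at most

$$2r\Big(2b_l\sum_{l'\ge l}2^{l-l'}b_{l'}\Big)^{1/2}.$$

Summing over $l$ with Cauchy–Schwarz gives (4).

*Iterating.* All maps below satisfy $|\Theta|\le1$ on $\mathcal X$. At radius $r_J=1$ we therefore always take the clustering with only a root cell, which has cost zero. Put

$$\mathcal V=\sum_{a<J}V(r_a,\tau),\qquad U_b=26\sum_{l<b}2^{l-b}V(r_l,\tau),$$

so that $\sum_bU_b\le26\mathcal V$. Starting from cost $K$ at radius $r_a$, repeated merging reaches radius $r_b$ with cost at most

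$$2^{a-b}K+26\tau\mathcal E(\Theta)+U_b.\tag{5}$$

By the polar decomposition, after composing $\Phi$ with a linear contraction we may assume that it takes values in $\mathbb R^k$ and that $\mathrm{tr}\,M=1$. Its rows still have norm at most 1. Merge for $\Phi$, starting at radius $r_0$ from single points centered at their own images. We obtain nested partitions $\mathcal P_0,\dots,\mathcal P_J$, each of cost at most

$$K^*=kr_0+26\tau+26\mathcal V.$$

Let $\Pi_a$ be the orthogonal projection of $\mathbb R^k$ onto the vectors that are constant on the cells of $\mathcal P_a$ and zero on its root cell. The differences $D_a=\Pi_a-\Pi_{a+1}$ are mutually orthogonal projections. Put $\Theta_a=D_a\Phi$, with matrix $M_a=MD_a$. Since $\Pi_0M=M$ and $\Pi_J=0$,

$$1=\sum_{a<J}\mathrm{tr}(D_aM_a),\qquad\sum_{a<J}\mathcal E(\Theta_a)\le1.$$

Fix $a$, and merge for $\Theta_a$ in two ways. Starting from single points gives center matrices $Z_b$. Starting from $\mathcal P_{a+1}$, with its centers projected by $D_a$, gives center matrices $Z_b'$. Let

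$$q=\lceil\log_2J\rceil+1,\qquad b_0=\max(a-q,0),\qquad b_1=\min(a+q,J),$$

and write

$$M_a=(M_a-Z_{b_0})+\sum_{b_0\le b<b_1}(Z_b-Z_{b+1})+(Z_{b_1}-Z'_{b_1})+Z'_{b_1}.$$

We bound the contribution of each term to $\mathrm{tr}(D_aM_a)$.

- The first term is zero if $b_0=0$. Otherwise its rows have norm at most $5^{-q}r_a$. Since $\sum_i|D_ae_i|\le\sum_i|\Pi_ae_i|\le K^*/r_a$, it contributes at most $K^*/J$.
- The columns of the last term lie in the range of $\Pi_{a+1}$, so it contributes zero.
- By (4) and (5), the remaining terms contribute at most
$$CK^*/J+C\sum_{b=b_0}^{b_1}\big(2^{-b}kr_0+\tau\mathcal E(\Theta_a)+U_b\big).$$

Summing over $a$ gives $1\le C(Jkr_0+q\tau+q\mathcal V)$. As $Jkr_0\le1/J$, the lemma follows. ∎

Now fix $\tau=c_1/\log J$ with $c_1$ small, and apply Lemma 9 at price $2\tau$. Keep the most valuable residue class of indices modulo $\lceil8\log_5J\rceil$. This gives heights $h_1>\dots>h_L$, with $L\le J$, such that

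$$h_{a+1}\le J^{-8}h_a,\qquad\sum_aV(h_a,2\tau)\ge c/\log^2J.\tag{6}$$

### A.4 Nesting the Bumps

Put $\delta=J^{-3}$. We build families $\mathcal F_1,\dots,\mathcal F_L$ in order, and call $a$ the *level* of $\mathcal F_a$. Each bump will receive a closed set, its *wall*.

Let $\mathcal F_a$ be optimal at height $h_a$ and price $\tau$, among families vanishing on all earlier walls. We index its bumps by their supports $Q$, and write $\psi_Q$, $A_Q$ and $\chi_Q=\psi_Q/h_a$.

Next draw $\theta_a$ uniformly from $\{\delta+l\delta^2:0\le l<J^3\}$, independently of the past. Let $[s]_a$ denote rounding down to the grid $\theta_a+\delta\mathbb Z$. Define

$$b_a(s)=[s]_a\,\mathbf 1\{\theta_a\le[s]_a<\tfrac12\},\qquad\beta_Q=b_a(\chi_Q),\qquad\sigma_Q=h_a\int_0^{\chi_Q}b_a(s)\,ds.$$

Since $b_a(s)\ge s-2\delta$ on $[0,\frac12)$, we have

$$0\le\beta_Q\le\min(\chi_Q,\tfrac12),\qquad\sigma_Q'=\beta_Q\psi_Q',\qquad\sigma_Q/h_a\ge\chi_Q^2/8-\delta.\tag{7}$$

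Call an earlier bump $P$ an *ancestor* of $Q$ if $\beta_P$ is not identically zero on $Q$. Consider the span of the functions $\psi_P$ over all ancestors, modulo functions constant on $Q$. Choose a basis $u_1,\dots,u_p$ with

$$\int_Qu_i'u_l'=\mathcal E(\chi_Q)\,\mathbf 1\{i=l\}.$$

Put $F_Q=(\chi_Q,u_1,\dots,u_p)$. Let $\Omega$ be the set of vectors whose first coordinate is at least $\theta_a$ and which have some coordinate on the grid. The wall of $Q$ is $F_Q^{-1}(\Omega)$. This completes level $a$.

Each $Q$ is connected and misses the wall of every earlier $P$. Thus either $\chi_P$ stays below its threshold $\theta$ throughout $Q$, or $F_P(Q)$ lies in one open grid cell. This gives the following property.

> **(N)** The function $\beta_P$ is constant on $Q$. If $P$ is an ancestor of $Q$, then $Q\subset P\setminus A_P$, and all rounded coordinates of $F_P$ are constant on $Q$.

In particular, ancestry is transitive, a bump has at most one ancestor per level, and $p+1\le J$. Define

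$$S_a=h_a\sum_{Q\in\mathcal F_a}\sqrt{|A_Q|},\qquad E_a=\sum_{Q\in\mathcal F_a}\mathcal E(\psi_Q),\qquad S=\sum_aS_a,\qquad E=\sum_aE_a.$$

**Lemma 10.** *For some outcome of the construction, $S\ge c/\log^2J$ and $E\le S/\tau$.*

*Proof.* The second inequality always holds, by Lemma 8(1).

Define $\zeta_a=\min\{1,\delta^{-2}\mathrm{dist}(F_Q,\Omega)\}$ on each $Q\in\mathcal F_a$, and $\zeta_a=1$ elsewhere. This function equals 1 near the boundary of each $Q$, so it lies in $H^1$. It vanishes on the walls of level $a$, and

$$\mathcal E(\zeta_a)\le\delta^{-4}JE_a/h_a^2=J^{13}E_a/h_a^2.$$

A fixed number lies at distance less than $\delta^2$ from the random grid with probability at most $2\delta$. Hence a fixed point has $\zeta_a=1$ for all $a$ with probability at least $1-2J^2\delta\ge\frac12$.

Fix an unconstrained family attaining $V(h_a,2\tau)$. Replace each member $\psi$ by $\min\{\psi,h_a\zeta_1,\dots,h_a\zeta_{a-1}\}$, and delete those with empty core. The result is a competitor for $\mathcal F_a$. By (6), the total energy has grown by at most $J^{-3}E$. Each core $A$ has become a subset $A'$ with

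$$\mathbb E\sqrt{|A'|}\ge\mathbb E|A'|/\sqrt{|A|}\ge\tfrac12\sqrt{|A|}.$$

Therefore

$$\mathbb E[S_a-\tau E_a]\ge\tfrac12V(h_a,2\tau)-\tau J^{-3}\,\mathbb E[E].$$

Summing over $a$ gives $\mathbb E[S]\ge\frac12\sum_aV(h_a,2\tau)$, and (6) applies. ∎

Fix such an outcome. We write $\psi_a,\chi_a,\beta_a$ for the sums of the corresponding functions over $Q\in\mathcal F_a$.

### A.5 Coarse Slopes Are Spanned by a Few Finer Ones

Let $B$ be an interval of levels with last element $b$, and put $E_B=\sum_{a\in B}E_a$. For $l\ge b$, put

$$t_{B,l}=\sum_{b<a\le l}\beta_a^2.$$

This is a weighted count of the later bumps that contain a given point.

**Lemma 11.** *There are a universal $\gamma_0>0$ and functions $\alpha_{B,a}:\Gamma\to\mathbb R^B$, for $a>b$, with the following properties. Each $\alpha_{B,a}$ is constant on every bump that has an ancestor of level $a$. Moreover, the residuals*

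$$\varrho_{B,l}=(\beta_a\psi_a')_{a\in B}+\sum_{b<a\le l}\beta_a\chi_a'\,\alpha_{B,a}$$

*satisfy*

$$\int e^{\gamma_0t_{B,l}}|\varrho_{B,l}|^2\le CE_B\quad(l\ge b),\qquad\sum_{a>b}\int|\alpha_{B,a}|^2\chi_a'^2\le CE_B.$$

*Proof.* We proceed by induction on $l$. Outside the bumps of level $l$, set $\alpha_{B,l}=0$. Fix $Q\in\mathcal F_l$, and abbreviate $\chi=\chi_Q$, $\beta=\beta_Q$ and $\varrho=\varrho_{B,l-1}$. Put

$$X=\int_Q\chi^2|\varrho|^2,\qquad Y=\int_Q|\varrho|^2.$$

By (N) and induction, $\varrho=v'$ on $Q$, where each coordinate of $v$ is a constant plus a linear combination of the ancestors' functions $\psi_P$. By Lemma 8(3), we can choose the constants so that

$$\int_Q|v|^2\chi'^2\le C_PX.$$

Each coordinate of $\sigma_Qv$ vanishes outside $Q$. So (N) and Lemma 8(2), applied to the ancestors, give $\int\langle v',(\sigma_Qv)'\rangle=0$. By (7),

$$\int_Q\beta\chi'\langle\varrho,v\rangle=-\int_Q\frac{\sigma_Q}{h_l}|\varrho|^2\le-\frac X8+\delta Y.$$

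On $Q$, write $v=v_0+\sum_ic_iu_i$ with vector coefficients, and round it to $\tilde v=v_0+\sum_ic_i[u_i]_l$. Since $Y=\mathcal E(\chi)\sum_i|c_i|^2$,

$$\int_Q|v-\tilde v|^2\chi'^2\le J\delta^2Y=J^{-5}Y.$$

Consequently,

$$\int_Q|\tilde v|^2\chi'^2\le2C_PX+J^{-2}Y,\qquad\int_Q\beta\chi'\langle\varrho,\tilde v\rangle\le-\frac X8+J^{-2}Y.$$

On $Q$, set $\alpha_{B,l}=\alpha=\kappa\tilde v$ with $\kappa=1/(16C_P)$. By (N), this is constant on each descendant of $Q$. The new residual $\varrho^+=\varrho+\beta\chi'\alpha$ satisfies

$$\int_Q|\varrho^+|^2\le Y-\frac\kappa8X+CJ^{-2}Y,\qquad\int_Q\big(\beta^2|\varrho^+|^2+|\alpha|^2\chi'^2\big)\le3X+CJ^{-2}Y.$$

Take $\gamma_0=\kappa/48$, and use $e^{\gamma_0\beta^2}\le1+2\gamma_0\beta^2$. The terms in $X$ cancel, leaving

$$\int_Qe^{\gamma_0\beta^2}|\varrho^+|^2+\gamma_0\int_Q|\alpha|^2\chi'^2\le(1+1/J)\,Y.$$

Multiply by $e^{\gamma_0t_{B,l-1}}$, which is at least 1 and constant on $Q$, and sum over $Q$. For $I_l=\int e^{\gamma_0t_{B,l}}|\varrho_{B,l}|^2$, we obtain

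$$I_l+\gamma_0\int|\alpha_{B,l}|^2\chi_l'^2\le(1+1/J)\,I_{l-1}.$$

Both bounds follow, because $I_b\le E_B$ and there are at most $J$ levels. ∎

### A.6 The Test Function

From here on, only the signs $\epsilon$ are random.

**Coefficients.** Put $g_Q=\xi(\mathbf 1_{A_Q})/\sqrt{|A_Q|}$. Within one level, these variables are orthonormal.

Call $Q$ *redundant* if $\mathbb E\,g_Pg_Q>1/J$ for some earlier $P$. By Bessel's inequality, each $P$ makes at most $J^2$ bumps per level redundant. Each of those has $|A_Q|\le J^2|A_P|$. By (6), redundant bumps therefore account for at most $J^{-4}S$ of the sum $S$. Reset $g_Q=0$ for these bumps.

Now take any set of bumps from distinct levels. Their covariances are nonnegative and at most $1/J$, so their covariance matrix has norm at most 2. Put $z=4\sqrt{\log J}$. For any fixed coefficient vector $(v_P)$, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_Pv_Pg_P\Big|>z|v|\Big)\le2J^{-4}.\tag{8}$$

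**Stopping.** A *block* is a dyadic interval $\{i2^s+1,\dots,(i+1)2^s\}$ of levels. There are at most $2J$ blocks, and each level lies in $O(\log J)$ of them.

For a bump $Q$, let $g^Q$ be the vector, indexed by levels, that lists $g_P$ for $P=Q$ and for the ancestors of $Q$. Its other entries are zero. Call $Q$ *good* if both of the following hold:

- every entry of $g^Q$ is at most $z$ in absolute value;
- $|\langle g^Q|_B,\alpha_{B,a}\rangle|\le z|\alpha_{B,a}|$ on $Q$, for every block $B$ and every level $a>\max B$ at which $Q$ has an ancestor.

The vectors $\alpha_{B,a}$ appearing here are constant on $Q$. So these are at most $3J^2$ conditions of the form (8). Let $\omega_Q$ be the indicator that $Q$ and all its ancestors are good. Then $\mathbb P(\omega_Q=0)\le6/J$. Define

$$f=\sum_Q\omega_Q\,g_Q\,\sigma_Q.$$

**The correlation of $f$.** If $Q\in\mathcal F_a$ is not redundant, (7) gives $\mathbb E\,g_Q\xi(\sigma_Q)\ge h_a\sqrt{|A_Q|}/10$. Hölder's inequality and the moment bounds for Rademacher sums give

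$$\mathbb E\big|(1-\omega_Q)g_Q\xi(\sigma_Q)\big|\le CJ^{-1/2}\,\mathbb E|\xi(\sigma_Q)|.$$

Apply (1) to $\sum_{Q\in\mathcal F_a}\mathrm{sign}(\xi(\sigma_Q))\,\sigma_Q$, whose slope is at most $|\psi_a'|$. This shows that

$$\sum_{Q\in\mathcal F_a}\mathbb E|\xi(\sigma_Q)|\le2R\sqrt{E_a}.$$

Since $\sum_a\sqrt{E_a}\le\sqrt{JE}$, we conclude that

$$\mathbb E\,\xi(f)\ge S/20-CR\sqrt E.\tag{9}$$

**The slope of $f$.** Put $T=(2/\gamma_0)\log J$. For each block $B$, define the deterministic function

$$H_B^2=\sum_{l>\max B}\Big(J^{-1}e^{\gamma_0t_{B,l}}|\varrho_{B,l}|^2+|\alpha_{B,l}|^2\chi_l'^2\Big).$$

Lemma 11 gives $\int H_B^2\le CE_B$.

Fix a point $x$ outside the null set where the derivative formulas fail. By (N), the bumps with $\beta_P(x)\ne0$ form a chain under ancestry. Those with $\omega_P=1$ form an initial segment of this chain. If the segment is empty, then $f'(x)=0$. Otherwise it ends at a good bump $Q$, of some level $n$, and

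$$f'(x)=\sum_{a\le n}g^Q_a\,\beta_a(x)\,\psi_a'(x).$$

Let $a_0$ be the largest level $a<n$ with $\sum_{a<l<n}\beta_l(x)^2\ge T$, or $0$ if there is none. Then $\sum_{a_0<a\le n}\beta_a(x)^2\le T+1$. By Cauchy–Schwarz, the levels after $a_0$ contribute at most

$$z\sqrt{T+1}\,\Big(\sum_a\psi_a'(x)^2\Big)^{1/2}.$$

Split $\{1,\dots,a_0\}$ into $O(\log J)$ blocks. For each such block $B$, let $l$ be the first level with $t_{B,l}(x)\ge T$. Then $l<n$ and $t_{B,l}(x)\le T+1$. The definition of the residual and the goodness of $Q$ give, at $x$,

$$\Big|\sum_{a\in B}g^Q_a\beta_a\psi_a'\Big|\le z\sqrt J\,|\varrho_{B,l}|+z\sum_{\max B<a\le l}\beta_a|\chi_a'||\alpha_{B,a}|\le Cz\sqrt T\,H_B.$$

The last step uses $e^{\gamma_0t_{B,l}}\ge J^2$ and Cauchy–Schwarz. Altogether,

$$|f'|\le H:=C(\log J)^{3/2}\Big(\sum_a\psi_a'^2+\sum_BH_B^2\Big)^{1/2},\qquad\int H^2\le C(\log J)^4E.$$

The function $H$ is deterministic and $f(o)=0$. So (1), (9) and Lemma 10 give

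$$S\le CR(\log J)^2\sqrt E\le CR(\log J)^2\sqrt{S/\tau}.$$

Since $S\ge c/\log^2J$ and $\tau=c_1/\log J$, it follows that

$$R\ge\frac{c\sqrt{S\tau}}{(\log J)^2}\ge c(\log J)^{-7/2}.$$

This proves Theorem 4. ∎

## B Proofs of the Bounds on k-Variance

**Proof of Lemma 1.** For (a), couple each sample point optimally and use the triangle inequality. Part (b) is Jensen's inequality. For (c), $\mathcal W_1$ is at least the distance between the means. The differences $X_i-Y_i$ are symmetric, so we may insert random signs:

$$k\,\mathrm{Var}_k(\mu)\ge\mathbb E\Big|\sum_i\epsilon_i(X_i-Y_i)\Big|\ge\mathbb E\Big(\tfrac13\sum_i|X_i-Y_i|^2\Big)^{1/2}\ge\sqrt{k/3}\ \mathbb E|X-Y|.\qquad∎$$

**Proof of Theorem 3 and Corollary 5.** *Upper bound.* Let $\nu$ have finite support. For each pair of samples, choose an optimal 1-Lipschitz potential $f_{S,\tilde S}$ with mean zero under $\nu$. The map $\Phi(x)=f_{S,\tilde S}(x)$ is 1-Lipschitz into the finite-dimensional space $L^2(\nu^{2k})$.

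Put $Z_x=\nu_S(x)-\nu_{\tilde S}(x)$, an element of the same space. Then $\mathrm{Var}_k(\nu)=\sum_x\langle\Phi(x),Z_x\rangle$. The Gram matrix of the $Z_x$ is at most $\frac2k\mathrm{diag}(\nu)$, so the matrix with rows $Z_x/\sqrt{\nu(x)}$ has operator norm at most $\sqrt{2/k}$. The matrix with rows $\sqrt{\nu(x)}\,\Phi(x)$ has nuclear norm at most $\Lambda(\nu)$. Hence

$$\mathrm{Var}_k(\nu)\le\sqrt{2/k}\,\Lambda(\nu),$$

and Lemma 1(a) gives $\mathrm{Var}_k(\mu)\le2\,\mathrm{Nuc}_k(\mu)$.

*Lower bound.* First let $\nu=\frac1k\sum_xw_x\delta_x$ be any empirical measure of $k$ points. Choose an atom $o$ with $\mathbb E|X-o|\le\mathbb E|X-Y|$, where $X,Y\sim\nu$ are independent. Define $R$ as in Theorem 4.

Draw $X_1,\dots,X_k\sim\nu$ and independent signs $\epsilon_i'$, and put $D_x=\sum_{i:X_i=x}\epsilon_i'$. Then $\mathbb ED_x^2=w_x$ and $\mathbb ED_x^4\le3(w_x+w_x^2)\le6w_x^2$. Hence $\mathbb E|D_x|\ge\sqrt{w_x/6}$.

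The vector $(D_x)$ has the same law as $(\epsilon_x|D_x|)$. The function $(a_x)\mapsto\mathbb E\max_f\sum_x\epsilon_xa_xf(x)$ is convex and even in each coordinate, so it is nondecreasing in each $|a_x|$. By Jensen's inequality,

$$R\le\sqrt6\ \mathbb E\max_f\sum_i\epsilon_i'f(X_i).$$

Write $f=(f-\nu f)+\nu f$. By Jensen's inequality and symmetry, the first part contributes at most $k\,\mathrm{Var}_k(\nu)$ to the expectation. The second contributes at most $\sqrt k\,\mathbb E|X-o|$, which is at most $\sqrt3\,k\,\mathrm{Var}_k(\nu)$ by Lemma 1(c). Thus $R\le7k\,\mathrm{Var}_k(\nu)$.

For a 1-Lipschitz $\Phi$, translated so that $\Phi(o)=0$, we have $\mathrm{Cov}_\nu(\Phi)\preceq M^\top M/k$. Theorem 4 therefore gives

$$\Lambda(\nu)/\sqrt k\le C(\log\log k)^{7/2}\,\mathrm{Var}_k(\nu).$$

Finally, take $\nu=\mu_S$ and average over $S\sim\mu^k$. Lemma 1 gives $\mathbb E\,\mathcal W_1(\mu,\mu_S)\le\mathrm{Var}_k(\mu)$ and $\mathbb E\,\mathrm{Var}_k(\mu_S)\le3\,\mathrm{Var}_k(\mu)$. This proves Theorem 3. Corollary 5 follows from the same average, because $\Lambda(\mu_S)\ge\|\mathbf X\|_*/\sqrt k$. ∎

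## C Proofs for Label Corruption

**Proof of Proposition 6.** Fix $s\in(0,1)$ and unit vectors $v_0,v_1$ with inner product $s$. Embed $x\in\{0,1\}^n$ as $v_{x_1}\otimes\dots\otimes v_{x_n}$. Points at Hamming distance $l$ are then at Euclidean distance $d_l=\sqrt{2(1-s^l)}\le\sqrt2$.

Let $\mu_1$ and $\mu_2$ be uniform on the images of the even and odd vertices, and let $\bar\mu$ be their average. Take $k=\lfloor2^n/\sqrt n\rfloor$ and let $n\to\infty$.

The two classes are isometric. Distinct points of one class are at distance at least $d_2$. A sample point appears in the other sample with probability at most $2/\sqrt n$. Hence $\mathrm{Var}_k(\mu_1)=\mathrm{Var}_k(\mu_2)\ge d_2-o(1)$.

For two samples from $\bar\mu$, join points of different samples that are at Hamming distance one. Each degree is binomial with mean $D=kn2^{-n}\to\infty$. Fix $t>0$. Give weight $1/((1+t)D)$ to each edge whose endpoints both have degree at most $(1+t)D$. This is a fractional matching. By Chebyshev's inequality, its expected weight is $(1-o(1))k/(1+t)$. Complete it arbitrarily to a transport plan, at cost at most $\sqrt2$ per unit of mass. Since $t$ is arbitrary, $\mathrm{Var}_k(\bar\mu)\le d_1+o(1)$.

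The ratio $d_2/d_1=\sqrt{1+s}$ tends to $\sqrt2$ as $s\to1$. ∎

**Proof of Theorem 7.** We first show that $\Lambda$ is concave. Let $\nu=\sum_cp_c\nu_c$, and let the maps $\Phi_c$ be 1-Lipschitz. Then $\Phi=\bigoplus_c\sqrt{p_c}\,\Phi_c$ is 1-Lipschitz. Let $N$ be the matrix with rows $\sqrt{p_c\nu_c(x)}\,(\Phi(x)-\nu_c\Phi)$, indexed by $(c,x)$. The law of total covariance gives $\mathrm{Cov}_\nu(\Phi)\succeq N^\top N$.

The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Therefore

$$\Lambda(\nu)\ge\|N\|_*\ge\sum_cp_c\,\mathrm{tr}\big(\mathrm{Cov}_{\nu_c}(\Phi_c)^{1/2}\big).$$

Taking suprema over the $\Phi_c$ proves that $\Lambda$ is concave.

Now let $\mu=\sum_cp_c\mu_c$, and let $\nu$ have finite support. Apply the Markov kernel of an optimal coupling from $\mu$ to $\nu$ to each $\mu_c$, and call the result $\nu_c$. Then

$$\sum_cp_c\nu_c=\nu,\qquad\sum_cp_c\,\mathcal W_1(\mu_c,\nu_c)\le\mathcal W_1(\mu,\nu).$$

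Hence $\sum_cp_c\,\mathrm{Nuc}_k(\mu_c)\le\mathcal W_1(\mu,\nu)+\Lambda(\nu)/\sqrt k$. Taking the infimum over $\nu$ shows that $\mathrm{Nuc}_k$ is concave. The inequality for $\mathrm{Var}_k$ follows from Theorem 3. ∎
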